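# A Speed Limit for Safety-Critical Control with Black-Box World Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box world model can say whether an action is safe, but each answer takes time, and the safe set moves meanwhile. We determine how fast it may move. The feasible set is the superlevel set of an unknown 1-Lipschitz, weakly concave margin function on $\mathbb R^m$, which an adversary may lower by $\Delta$ per query and raise arbitrarily. Every feasible action lies within distance $\chi a$ of an action with margin $a$, one such action is known initially, and the nonconvexity is mild at that scale. We prove that the largest $\Delta$ at which a Planner can be safe at every step, with high probability and from one accept/reject bit per step, is $a/(m\chi^3)$ up to a factor $O(\ln\chi)$. This holds for horizons $T\ge m\chi^3$ and for $27\le\chi\lesssim\sqrt m/L$, where $L$ is logarithmic in the horizon and the inverse failure probability. The required query rate is thus linear in the action dimension, whatever the number of constraints. The Planner maintains a single Gaussian proposal and estimates no density. For convex problems it also has a dynamic regret bound, while deterministic Planners need a polynomially higher query rate.

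## I. Introduction

When a plant is represented only by a simulator, a controller learns its constraints by proposing actions and having them accepted or rejected. These answers describe a feasible set that keeps changing. Collecting more of them improves the picture of the set, but also makes that picture older.

Li [1] formalized this setting through a binary feasibility oracle and proposed steering a Planner with the score of a kernel density estimate of accepted samples. The guarantees there require a single log-concave basin. They also rest on a squared score error of order $N^{-2/(m+4)}$ after $N$ samples, so the sample budget grows exponentially with the action dimension $m$. That paper leaves open both high-dimensional actions and environments that outrun the sample budget.

We treat the two issues as one question. *How fast can an unknown feasible set move before no Planner with a given query rate can stay inside it?*

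We answer it for the class of Section II. There, $a$ is an attainable safety margin, $\chi a$ bounds the distance one must travel to attain it, and $\tau$ is a curvature radius that limits nonconvexity. Let $\Delta^*$ be the largest loss of margin per query under which some Planner is safe for $T$ steps with probability $1-\delta$, where $\delta\le1/2$. Put $L=\ln(20m\chi T/\delta)$. For absolute constants $c,C>0$,

$$
c\,\frac{a}{m\chi^3}\;\le\;\Delta^*\;\le\;C\,\frac{a\ln\chi}{m\chi^3}, \tag{1}
$$

provided that

$$
27\le\chi\le \frac{c\sqrt m}{L},\qquad T\ge m\chi^3,\qquad \tau\ge a\max\{32\chi^2,\;L^2/\chi\}. \tag{2}
$$

In particular, for fixed $\chi\ge27$ and concave margins ($\tau=\infty$), the limit is $\Theta(a/m)$, even over horizons exponential in $\sqrt m$.

*1) Safe Black-Box Optimization:* Log-barrier methods [2] and safe online methods with multi-point feedback [3] keep all iterates feasible under fixed unknown constraints. Zero violation under slowly changing convex constraints is obtained in [4], which is the closest precedent for our drift model. These methods use real-valued information about the constraints. Our Planner receives one bit. On the other hand, its queries go to a simulator, so only the applied actions need to be safe.

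*2) Membership Oracles:* For a fixed convex body, $\tilde O(m)$ membership queries simulate a separation query [5], and membership queries can replace projections in online optimization [6]. These reductions compare accurate measurements of the same boundary, which drift corrupts. Nearly quadratic static lower bounds are now known for function values [7], [8] and for membership queries [9]. Random walks can track changing log-concave distributions on a known domain [10]. None of these results gives a drift threshold for safety at every step.

*3) Adaptive Sampling and Data Rates:* Tuning a Gaussian proposal by its success rate goes back to evolution strategies [11] and design centering [12]. Tracking a moving optimum with such methods is studied in [13]. Our algorithm belongs to this family. What is new is its coupling of step and bandwidth, and its analysis against adversarial nonsmooth constraints. Equation (1) is in the spirit of data-rate theorems for stabilization [14], with the constraint geometry as the unknown.

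**Contributions.** There are three.

*First*, we give a Planner that is safe at every step in every dimension, under an explicit bound on $\Delta$ (Theorem 2). After a rejection it steps away from the rejected point and subtracts the variance of that step from its proposal. The expected change in rejection probability then has an exact formula with no dimension factor (Proposition 1).

*Second*, we show that no randomized Planner improves on this rate by more than $O(\ln\chi)$ in the range (2), even on convex sets (Theorem 4). The cube has a simple explanation. Finding an escape direction can take about $m\chi^2$ queries, and the danger can stay hidden until only $a/\chi$ of the margin remains.

*Third*, we bound the dynamic regret for concave margins and convex costs (Theorem 3). We also show that randomization is needed: deterministic Planners require a query rate of order $m^{3/2}$ on convex sets and $m^2$ on nonconvex ones, up to logarithms (Proposition 2).

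## II. Problem Formulation

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $G,G'$ are independent standard Gaussian vectors in $\mathbb R^m$. The letters $c,C$ denote positive absolute constants that may change from line to line. The constant $\varepsilon>0$ is also absolute. It is chosen sufficiently small after all others, and the constants $c,C$ in the proofs do not depend on it.

### A. The Drifting Feasible Set

At step $t=0,\dots,T-1$ the feasible set is $\mathcal M_t=\{u\in\mathbb R^m:h_t(u)\ge0\}$. The *margin function* $h_t$ is never revealed.

**Assumption 1 (Regularity).** Each $h_t$ is 1-Lipschitz, and $h_t-\|\cdot\|^2/(2\tau)$ is concave, where $\tau\in(0,\infty]$.

Thus for $\lambda\in[0,1]$,

$$
h_t((1-\lambda)u+\lambda v)\ge(1-\lambda)h_t(u)+\lambda h_t(v)-\frac{\lambda\|u-v\|^2}{2\tau}. \tag{3}
$$

**Assumption 2 (Reachable Margin).** There are $a>0$ and $\chi\ge1$ with $\tau\ge32\chi^2a$ such that every $u\in\mathcal M_t$ is within distance $\chi a$ of a point $z$ with $h_t(z)\ge a$. The Planner knows a point $u_{\rm init}$ with $h_0(u_{\rm init})\ge a$.

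**Assumption 3 (Bounded Tightening).** $h_{t+1}\ge h_t-\Delta$ pointwise.

Assumption 1 is preserved under infima. It therefore covers any number of constraints on the next state of a nonlinear plant, provided that, as functions of the input, they are 1-Lipschitz with Hessians at most $I/\tau$. The sets $\mathcal M_t$ may have corners, holes and several components.

Assumption 2 is a local Slater condition with condition number $\chi$. The points $z$ need not vary continuously with $t$. Assumption 3 lets constraints relax or vanish at any speed.

### B. The Simulator–Planner Interface

Each step has three parts.

1. The environment chooses $h_t$, with knowledge of the entire past.
2. The Planner applies an action $u_t$.
3. The Planner submits one query $w_t$ and learns whether $w_t\in\mathcal M_t$.

This is the oracle of [1, Definition 1], with adaptive proposals and with every call counted. Since $h_t$ may depend on past actions, closed loops are covered whenever Assumptions 1–3 hold along them.

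**Problem $\mathcal P$ (Safety under Drift).** Given $m,a,\chi,\tau,T,\delta$, find the supremum $\Delta^*$ of those $\Delta$ for which some Planner satisfies
$$\Pr(u_t\in\mathcal M_t\text{ for all }t<T)\ge1-\delta$$
in every environment obeying Assumptions 1–3.

If margins fall at speed $V$ in physical time, then $V/\Delta^*$ is the critical number of simulator calls per unit time.

## III. Control Synthesis from Rejected Samples

For a margin function $h$ and a proposal $\mathcal N(\mu,\sigma^2I)$, put $f(v)=\mathbf 1[h(\mu+\sigma v)<0]$ and

$$
q(\mu,\sigma)=\mathbb Ef(G),\qquad g(\mu,\sigma)=\mathbb E[Gf(G)],\qquad H(\mu,\sigma)=\mathbb Eh(\mu+\sigma G).
$$

Differentiating the Gaussian density gives $\nabla_\mu q=g/\sigma$, with $\|g\|\le1$, and

$$
|q(\mu+\sigma w,\sigma)-q(\mu,\sigma)-\langle g,w\rangle|\le\|w\|^2,\qquad |\sigma\,\partial_\sigma q|\le\sqrt{2m}. \tag{4}
$$

The function $1-q$ is the Gaussian smoothing of the indicator of the feasible set. Hence $-g$ points along the population version of the score used in [1].

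A single query gives an unbiased estimate of $g$, but its squared norm is of order $m$. We offset this noise by narrowing the proposal. A similar exchange between the spread of a measure and the randomness of its center underlies stochastic localization [15].

**Proposition 1 (Variance-Compensated Step).** Let $0<\eta\le1/2$, and query $\mu+\sigma G$. If the query is rejected, replace $(\mu,\sigma)$ by $(\mu-\eta\sigma G,\ \sigma\sqrt{1-\eta^2})$. The resulting rejection probability $q'$ satisfies

$$
\mathbb Eq'\le q-\eta\|g\|^2+\eta^2,\qquad \Pr(|q'-q|>r)\le2e^{-r^2/(8\eta^2)}.
$$

*Proof.* Let $Uf(v)=\mathbb Ef(-\eta v+\sqrt{1-\eta^2}\,G')$. Then $q'-q=f(G)(Uf(G)-q)$. By Mehler's formula, $U$ multiplies the degree-$j$ Hermite component $f^{(j)}$ by $(-\eta)^j$ [16]. Therefore

$$
\mathbb Eq'-q=\sum_{j\ge1}(-\eta)^j\|f^{(j)}\|_{L^2}^2 .
$$

The first claim follows from $\|f^{(1)}\|_{L^2}=\|g\|$ and $\|f\|_{L^2}\le1$. The function $Uf$ has Gaussian mean $q$ and gradient norm at most $\eta/\sqrt{1-\eta^2}\le2\eta$. Gaussian concentration, recalled below, gives the second claim. ∎

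### A. Parameters

With $L=\ln(20m\chi T/\delta)$ and $n=m+\chi^2L^2$, set

$$
\sigma_0=\frac{\varepsilon a}{\sqrt n},\quad
\eta=\frac{\varepsilon^2}{\chi\sqrt n},\quad
B=\Big\lceil\frac L\varepsilon\Big\rceil,\quad
\bar\Delta=\frac{\varepsilon^5a}{n\chi^3},\quad
\sigma_{\rm f}=\frac{\varepsilon\tau}{2\chi m}.
$$

In all proofs we rescale so that $a=1$. Then

$$
\eta\le\frac{\varepsilon^2}{\chi^2L},\qquad
\sigma_0=\frac{\chi\eta}{\varepsilon}\le\frac{\varepsilon}{\chi L},\qquad
\bar\Delta=\frac{\varepsilon\eta^2}{\chi},\qquad
\eta B\le2\varepsilon. \tag{5}
$$

### B. Algorithms

The task objective enters through *steering inputs* $b_i$ with $\|b_i\|\le\bar\Delta$. They may depend arbitrarily on the past.

**Algorithm 1 (Tracker).** Start from $\mu_0=u_{\rm init}$ and $k_0=0$. Group the rounds into consecutive blocks of $B$. In round $i$:

1. Put $\sigma_i=\sigma_0(1-\eta^2)^{k_i/2}$. Draw a fresh Gaussian $G_i$ and query $\mu_i+\sigma_iG_i$. Let $f_i=1$ on rejection and $f_i=0$ otherwise.
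2. Set $\mu_{i+1}=\mu_i-\eta\sigma_if_iG_i+b_i$ and $k_{i+1}=k_i+f_i$.
3. If this round ends a block with at most $B/16$ rejections, call the block *quiet* and replace $k_{i+1}$ by $\max\{k_{i+1}-B,0\}$.

In a nonconvex set, the center of a mostly feasible proposal may itself be infeasible. The second algorithm handles this by testing at the finer bandwidth $\sigma_{\rm f}$.

**Algorithm 2 (Planner).** If $\sigma_0\le2\sigma_{\rm f}$, which includes the case $\tau=\infty$, run one Tracker round per step and apply $u_t=\mu_t$.

Otherwise, run the Tracker on even steps and divide time into epochs of $2B^2$ steps. Apply $u_{\rm init}$ during the first epoch. In each epoch:

1. From the Tracker's state $(\mu,\sigma)$ at the start of the epoch, draw $B$ independent candidates from $\mathcal N(\mu,(\sigma^2-\sigma_{\rm f}^2)_+I)$.
2. On the odd steps, test each candidate $v$ with $B$ fresh queries from $\mathcal N(v,\sigma_{\rm f}^2I)$.
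3. Apply a candidate with the fewest rejections throughout the next epoch.

The amortized work is $O(m)$ per step.

## IV. Safety under Drift

We use three standard facts [16], [17].

- *Concentration.* If $\phi$ is 1-Lipschitz, each tail of $\phi(G)-\mathbb E\phi(G)$ beyond $r$ has probability at most $e^{-r^2/2}$.
- *Isoperimetry.* If $\Pr(G\notin A)\le p\le3/4$ and $0\le r\le1$, then $\Pr(\operatorname{dist}(G,A)>r)\le p(1-r/4)$. This follows from the Gaussian isoperimetric inequality, since the normal hazard rate exceeds $0.4$ to the right of the first quartile.
- *Martingale tails.* A sum of $l$ martingale differences that are conditionally sub-Gaussian at scale $s$ has absolute value at most $Cs\sqrt{lL}$, except with probability $e^{-3L}$.

### A. The Geometry of a Gaussian Proposal

In this subsection $h$ obeys Assumptions 1 and 2, and $\sigma\le\sigma_0$. By concentration,

$$
\Pr(\sigma\|G\|>1/2)\le e^{-n/(32\varepsilon^2)}\le\eta^2. \tag{6}
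$$

So if $q(\mu,\sigma)\le1/2$, some feasible point lies within $1/2$ of $\mu$. Assumption 2 then supplies an *anchor* $z$ with

$$
h(z)\ge1,\qquad\|z-\mu\|\le2\chi,\qquad H(z,\sigma)\ge1-\sigma\sqrt m\ge1-\varepsilon. \tag{7}
$$

We fix a measurable choice of anchor. The first lemma says that, up to a small error, $-g$ points toward every nearby proposal with positive average margin.

**Lemma 1 (Inward Direction).** Suppose $q=q(\mu,\sigma)\le1/2$, $H(y,\sigma)\ge s$ and $\|y-\mu\|\le\ell$, where $4\sigma\le s\le\ell$ and $\ell^2\le s\tau/2$. Then

$$
\langle g(\mu,\sigma),\mu-y\rangle\ge\frac{sq}{16}-2\ell\,e^{-s^2/(16\sigma^2)}.
$$

*Proof.* Put $\omega=e^{-s^2/(16\sigma^2)}$, $\lambda=\omega\sigma/\ell$ and $\mu'=\mu+\lambda(y-\mu)$. Let
$$A=\{v:h(\mu+\sigma v)\ge0,\ h(y+\sigma v)\ge s/2\}.$$
By concentration, $\Pr(G\notin A)\le q+\omega^2\le3/4$.

For $v\in A$, inequality (3) gives $h(\mu'+\sigma v)\ge\lambda s/4$. Hence $\mu'+\sigma v$ is feasible whenever $v$ is within $\lambda s/(4\sigma)=\omega s/(4\ell)$ of $A$. By (4) and isoperimetry,

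$$
q-\frac\omega\ell\langle g,\mu-y\rangle-\omega^2\;\le\;q(\mu',\sigma)\;\le\;q+\omega^2-\frac{q\omega s}{16\ell}.
$$

Rearranging proves the claim. ∎

Take $y$ to be an anchor, $s=1/2$ and $\ell=2\chi$. The error term is at most $4\chi e^{-n/(64\varepsilon^2)}$, so

$$
\|g(\mu,\sigma)\|\ge\frac1{1000\chi}\qquad\text{whenever }\ \frac1{10}\le q(\mu,\sigma)\le\frac12. \tag{8}
$$

The next lemma bounds the damage done by drift in terms of the same vector $g$ that drives the correction.

**Lemma 2 (Effect of Tightening).** Suppose $h(z)\ge1$ and $\|z-\mu\|\le3\chi$. Let $h^+\ge h-d$ with $0\le d\le1/4$, and let $q^+,g^+$ refer to $h^+$. Then, at $(\mu,\sigma)$,

$$
q^+\le q+\beta\|g^+\|+\beta^2+\eta^2,\qquad\beta=12\chi d/\sigma.
$$

*Proof.* Put $\lambda=4d$ and $\mu'=\mu+\lambda(z-\mu)$. If $h(\mu+\sigma v)\ge0$ and $\sigma\|v\|\le1/2$, then (3) gives
$$h(\mu'+\sigma v)\ge\lambda/2-9\lambda/64\ge d.$$
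By (6), $q^+(\mu',\sigma)\le q+\eta^2$. Since $\|\mu'-\mu\|\le\beta\sigma$, applying (4) to $q^+$ finishes the proof. ∎

**Lemma 3 (Safety Certificate).** If $\sigma\le\min\{\sigma_0,2\sigma_{\rm f}\}$ and $q(u,\sigma)<2/5$, then $h(u)>\varepsilon\sigma/\chi$.

*Proof.* Suppose $h(u)\le\varepsilon\sigma/\chi$. Assumption 1 gives a vector $p$ such that
$$h(v)\le h(u)+\langle p,v-u\rangle+\frac{\|v-u\|^2}{2\tau}\quad\text{for all }v.$$
At an anchor this reads $1\le\varepsilon\sigma/\chi+2\chi\|p\|+1/16$, so $\|p\|\ge1/(4\chi)$.

With probability at least $0.45-0.05=2/5$, both $\langle p,G\rangle\le-\|p\|/8$ and $\|G\|^2\le20m$. On that event,
$$h(u+\sigma G)\le\frac\sigma\chi\Big(\varepsilon-\frac1{32}+10\varepsilon\Big)<0.$$
This contradicts $q(u,\sigma)<2/5$. ∎

### B. Invariance of the Tracker

The Tracker could fail because its proposal becomes mostly infeasible, or because repeated rejections collapse its bandwidth. We exclude both by a joint induction. In this subsection, $h_i,q_i,g_i,H_i$ refer to round $i$, and $\mathbb E_i$ conditions on everything before $G_i$ is drawn.

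**Theorem 1 (Proposal Invariance).** Let Assumptions 1–3 hold with $\Delta\le\bar\Delta$, and let the Tracker run on every step or on every even step. With probability at least $1-\delta/2$, every round satisfies

$$
q_i\le1/8\qquad\text{and}\qquad\sigma_i\ge\sigma_0/2. \tag{9}
$$

*Proof.* Translate the coordinates in round $i$ by $\sum_{j<i}b_j$. This removes the steering, preserves Assumptions 1 and 2, and leaves $h_{i+1}\ge h_i-3\bar\Delta$.

Put $N=B\lfloor1/(B\eta^2)\rfloor$, so that $1/(2\eta^2)\le N\le1/\eta^2$. Note that $k_i\le N$ implies $\sigma_i\ge\sigma_0/2$.

Let $q_i'$ be the rejection probability under $h_i$ after the update of Proposition 1. If $q_j\le1/2$, let $z_j$ be the anchor in round $j$ and put
$$y_j=\mu_j+\frac{z_j-\mu_j}{2\chi}.$$
Otherwise put $y_j=\mu_j$.

By concentration, the martingale bound and a union bound, the following event has probability at least $1-\delta/2$. For all $i$ we have $\|G_i\|^2\le Cn$, and for every interval of rounds $I=[j,j+l)$,

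$$
\Big|\sum_{i\in I}(f_i-q_i)\Big|\le C\sqrt{lL},\qquad
\Big|\sum_{i\in I}(q_i'-\mathbb E_iq_i')\Big|\le C\eta\sqrt{lL}, \tag{10}
$$

$$
\Big|\sum_{i\in I}\sigma_i\langle f_iG_i-g_i,\mu_i-y_j\rangle\,\mathbf 1[\|\mu_i-y_j\|\le2]\Big|\le C\sigma_0\sqrt{lL}. \tag{11}
$$

We work on this event.

*Step 1: the bandwidth recovers.* Suppose that a block starts at $j$ with $k_j=0$, and that $q_i\le1/8$ and $k_i\le N$ for $j\le i<j+N$. We claim that $k$ equals zero at some block start in $(j,j+N]$.

Write $y=y_j$, so $\|\mu_j-y\|\le1$. Since $q_j\le1/8$, concentration gives $H_j(\mu_j,\sigma_0)\ge-\sigma_0$. Averaging (3) and using (7),

$$
H_j(y,\sigma_0)\ge-\sigma_0+\frac{1-\varepsilon-1/16}{2\chi}.
$$

The Gaussian average of a concave function is nonincreasing in the bandwidth. By Assumption 1, reducing the bandwidth therefore lowers $H$ by at most $\sigma_0^2m/(2\tau)\le\varepsilon^2/\chi$. Drift over $N$ rounds lowers it by at most $3\bar\Delta N\le3\varepsilon/\chi$. Hence $H_i(y,\sigma_i)\ge1/(4\chi)$ for $j\le i<j+N$.

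Whenever $\|\mu_i-y\|\le2$, Lemma 1 with $s=1/(4\chi)$ and $\ell=2$ yields

$$
\langle g_i,\mu_i-y\rangle\ge\frac{q_i}{64\chi}-4e^{-L^2/(256\varepsilon^2)}\ge\frac{q_i}{64\chi}-\frac{\varepsilon^2}\chi.
$$

As in the analysis of the perceptron, expand

$$
\|\mu_{i+1}-y\|^2=\|\mu_i-y\|^2-2\eta\sigma_if_i\langle G_i,\mu_i-y\rangle+\eta^2\sigma_i^2f_i\|G_i\|^2.
$$

Let $l\le N$, and suppose $\|\mu_i-y\|\le2$ for $j\le i<j+l$. Summing, with (5) and (11), gives

$$
\|\mu_{j+l}-y\|^2+\frac{\eta^2}{64\varepsilon}\sum_{i=j}^{j+l-1}q_i\;\le\;1+2\varepsilon+C\sigma_0\sqrt L+C\sigma_0^2n\;\le\;2.
$$

By induction on $l$, this holds for all $l\le N$. In particular, $\sum_{i=j}^{j+N-1}q_i\le256\varepsilon N$. By (10), the number $R$ of rejections in these rounds satisfies
$$R\le256\varepsilon N+C\sqrt{NL}<N/17.$$

Suppose the claim fails, and let $Q$ be the number of quiet blocks among these rounds. The counter is never truncated at zero, so $0<k_{j+N}=R-QB$ and $Q<R/B$. At most $16R/B$ blocks are not quiet. Thus $N/B<17R/B$, a contradiction.

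*Step 2: the rejection probability stays small.* Suppose $t\ge1$, that $q_i\le1/8$ for $i<t$, and that $k_i\le N$ for $i\le t$. We claim that $q_t\le1/8$.

Let $j<t$ be the last round with $q_j\le1/10$. It exists because $q_0\le\eta^2$. By (10), any block contained in $(j,t)$ has at least $B/10-C\sqrt{BL}>B/16$ rejections. So at most one quiet block ends in $[j,t)$. By (4) and (5), the widening at its end changes the rejection probability by at most $\sqrt{2m}\,B\eta^2\le\varepsilon$.

For $j\le i<t$, the anchor $z_i$ lies within $2\chi+\eta\sigma_0\|G_i\|\le3\chi$ of $\mu_{i+1}$. Apply Lemma 2 at $(\mu_{i+1},\sigma_{i+1})$ with $d=3\bar\Delta$. Its parameter is at most $\beta:=72\varepsilon^2\eta/\chi$. Together with Proposition 1, this gives

$$
q_{i+1}-q_i\le(q_i'-\mathbb E_iq_i')-\eta\|g_i\|^2+\beta\|g_{i+1}\|+3\eta^2,
$$

apart from one possible additional $\varepsilon$ for the widening. For $j<i<t$, inequalities (5) and (8) imply

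$$
-\eta\|g_i\|^2+\beta\|g_i\|+3\eta^2\le-c\eta/\chi^2.
$$

Sum over $j\le i<t$, put $l=t-j$, and use (10):

$$
q_t\le\frac1{10}+C\varepsilon+C\eta\sqrt{lL}-\frac{c\eta l}{\chi^2}
\le\frac1{10}+C\varepsilon+C\eta\chi^2L\le\frac18.
$$

*Step 3: induction.* The bounds $q_i\le1/8$ and $k_i\le N$ hold at $i=0$. Assume them for $i<t$, and let $j\le t$ be the last block start with $k_j=0$. Step 1 forces $t<j+N$, so $k_t\le t-j<N$. Step 2 then gives $q_t\le1/8$. ∎

### C. The Safety Guarantee

**Theorem 2 (Safety at Every Step).** Let Assumptions 1–3 hold with

$$
\Delta\le\varepsilon^5\min\Big\{\frac{a}{\chi^3(m+\chi^2L^2)},\ \frac{\tau}{m\chi^2L^2}\Big\}. \tag{12}
$$

For any steering inputs of norm at most $\bar\Delta$, Algorithm 2 satisfies $u_t\in\mathcal M_t$ for all $t<T$ with probability at least $1-\delta$.

*Proof.* If $\sigma_0\le2\sigma_{\rm f}$, combine Theorem 1 with Lemma 3.

Otherwise put $d=4B^2\Delta$, the largest loss of margin over two epochs. By (12), $d\le\varepsilon\sigma_{\rm f}/\chi<1/4$. In particular, $u_{\rm init}$ is safe during the first epoch.

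Consider a complete epoch that starts with margin function $h$ and a Tracker state $(\mu,\sigma)$ obeying (9). Then $\sigma>\sigma_{\rm f}$. Define
$$r(v)=\Pr\big(h(v+\sigma_{\rm f}G')<d\big).$$
A candidate plus its test noise has law $\mathcal N(\mu,\sigma^2I)$. Lemma 2 with $h^+=h-d$ and $\beta\le12\varepsilon$ therefore gives
$$\mathbb Er(v)\le1/8+C\varepsilon\le1/7.$$
By Markov's inequality, some candidate has $r(v)\le2/7$, except with probability $2^{-B}$. Every margin function in the epoch is at least $h-d$. So each test of that candidate has conditional rejection probability at most $2/7$.

By the martingale bound, each candidate's rejection count is within $C\sqrt{BL}$ of the sum of its conditional rejection probabilities. Over all epochs, these exceptional events and the preceding ones have total probability at most $\delta/2$.

Outside them, the chosen candidate $v$ has average conditional rejection probability at most $2/7+C\sqrt\varepsilon<2/5$. At some step $s$ of the epoch, that probability is therefore below $2/5$. Lemma 3 gives $h_s(v)>\varepsilon\sigma_{\rm f}/\chi\ge d$. By Assumption 3, $v$ stays feasible to the end of the next epoch. ∎

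**Remark 1 (The value of context).** Suppose a context signal reveals, before step $t+1$, a vector $d_t$ with $h_{t+1}(u+d_t)\ge h_t(u)-\Delta$ for all $u$. Theorem 2 then applies in the moving frame, however large $d_t$ is. Queries are needed only for the motion that the context fails to explain.

### D. Dynamic Regret

Suppose $\tau=\infty$ and all $\mathcal M_t$ lie in a set of diameter $D$. Along with $h_t$, the environment chooses a convex 1-Lipschitz cost $c_t$. After acting, the Planner sees a subgradient $p_t\in\partial c_t(u_t)$ and steers with $b_t=-\bar\Delta p_t$.

Let $S$ be the first step at which (9) fails, with $S=T$ if there is none. All actions before $S$ are safe. If $\Delta\le\bar\Delta$, then $\Pr(S=T)\ge1-\delta$.

**Theorem 3 (Dynamic Regret).** In this setting, let Assumptions 1–3 hold with $\Delta\le\bar\Delta$. Let $y_t$ be any comparators with $h_t(y_t)\ge a$, each determined before $G_t$ is drawn, and put $P_T=\sum_{t<T-1}\|y_{t+1}-y_t\|$. Then

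$$
\mathbb E\sum_{t<S}\big[c_t(u_t)-c_t(y_t)\big]\le\frac{D^2+2D\,\mathbb EP_T}{2\bar\Delta}+\chi aT+D.
$$

*Proof.* For $t<S$ we have $u_t=\mu_t\in\mathcal M_t$. Lemma 1 with $s=1/2$ and $\ell=D\ge2$ gives $\langle g_t,\mu_t-y_t\rangle\ge-2D\omega$, where $\omega=e^{-n/(64\varepsilon^2)}$. By convexity of $c_t$,

$$
\begin{aligned}
\mathbb E_t\|\mu_{t+1}-y_t\|^2\le{}&\|\mu_t-y_t\|^2-2\bar\Delta\,[c_t(\mu_t)-c_t(y_t)]\\
&+4\eta\sigma_0D\omega+2\eta^2\sigma_0^2m+2\bar\Delta^2.
\end{aligned}
$$

After division by $2\bar\Delta$, the last line is at most $2D\chi^2\omega/\varepsilon^2+\varepsilon\chi+\bar\Delta\le D/T+\chi$. For $t+1<S$, replacing $y_t$ by $y_{t+1}$ changes the squared distance to $\mu_{t+1}$ by at most $2D\|y_{t+1}-y_t\|$. The event $\{t<S\}$ is known before $G_t$ is drawn, so we may take expectations and telescope. ∎

If $y_t$ minimizes $c_t$ on $\{h_t\ge a\}$, Assumption 2 gives $c_t(y_t)\le\min_{\mathcal M_t}c_t+\chi a$. The theorem thus also bounds regret against the true constrained optima, with $2\chi aT$ in place of $\chi aT$. For concave margins, Assumption 2 persists when $a$ is decreased, so accuracy can be traded for tolerated speed.

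## V. Limits on Every Planner

### A. The Cost of Finding an Escape Direction

Let $A_1,\dots,A_K$ be independent $\mathcal N(0,I/m)$ vectors, and put

$$
\theta=K^{-1/2},\qquad v=\theta\sum_iA_i,\qquad W(u)=\min_i\langle A_i,u\rangle.
$$

Since a minimum is at most an average, $W(u)\le\theta\langle v,u\rangle$. To move away from all $K$ walls, one must therefore find $v$.

The next lemma shows that this takes about $mK/\ln(K+1)$ queries. It uses the product structure of transcripts familiar from distributed estimation [18]. Hard instances whose rows remain separately uncertain also appear in [7].

**Lemma 4 (Hidden Direction).** Suppose a deterministic procedure makes $N$ adaptive queries of the form "is $W(u)\ge s$?" and outputs $\hat u$ with $\|\hat u\|\le1$. Then

$$
\mathbb E\langle v,\hat u\rangle^2\le\frac1m+\frac{2N\ln(K+1)}{Km}.
$$

*Proof.* For each query, record the least $i$ with $\langle A_i,u\rangle<s$, or record that there is none. The resulting transcript $\Pi$ takes at most $(K+1)^N$ values and determines $\hat u$.

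Each value of $\Pi$ restricts each $A_i$ separately to an intersection of halfspaces. Given $\Pi$, the $A_i$ are therefore independent. A Gaussian $\mathcal N(0,I/m)$ conditioned on a convex set has covariance at most $I/m$ [19]. Hence $\operatorname{Cov}(v\mid\Pi)\preceq I/m$.

Put $\bar A_i=\mathbb E[A_i\mid\Pi]$. For $i\ne j$, conditional independence gives $\mathbb E\langle\bar A_i,\bar A_j\rangle=\mathbb E\langle A_i,A_j\rangle=0$. Consequently,

$$
\mathbb E\langle v,\hat u\rangle^2\le\frac1m+\mathbb E\big\|\mathbb E[v\mid\Pi]\big\|^2=\frac1m+\frac1K\,\mathbb E\sum_i\|\bar A_i\|^2.
$$

Stack the $A_i$ into $A\in\mathbb R^{Km}$, and the $\bar A_i$ into $\bar A$. On a transcript of probability $p$, Jensen's inequality gives $e^{\langle w,\bar A\rangle}\le e^{\|w\|^2/(2m)}/p$ for every $w$. Taking $w=m\bar A$ yields $\|\bar A\|^2\le(2/m)\ln(1/p)$. The average of $\ln(1/p)$ is the entropy of $\Pi$, which is at most $N\ln(K+1)$. ∎

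### B. The Speed Limit

**Theorem 4 (Converse).** There are absolute constants $c_\star,C_\star>0$ with the following property. Suppose $m\ge2$ and

$$
27\le\chi\le c_\star\sqrt{\frac m{\ln m}},\qquad T\ge m\chi^3,\qquad\Delta\ge C_\star\frac{a\ln\chi}{m\chi^3}.
$$

For every randomized Planner there is a fixed sequence of concave margin functions, obeying Assumptions 1–3 and having bounded feasible sets, on which the Planner is safe at all steps with probability at most $1/10$.

*Proof.* It suffices to treat $\Delta=C_\star\ln\chi/(m\chi^3)$. Take $K=\lfloor(\chi/27)^2\rfloor$, so that $27/\chi\le\theta\le39/\chi$. Put $e=v/\|v\|$ and $u_{\rm init}=0$.

*Construction.* Define

$$
\begin{aligned}
\varphi_t(u)&=W(u)-\tfrac\theta2\|u\|+r_t,\qquad r_t=\max\{2-2\Delta t,\,-1\},\\
\psi(u)&=\max_{0\le\lambda\le12/\theta}\big(3-\|u-\lambda e\|-\theta\lambda/12\big),\\
\bar\psi(u)&=15/\theta-\|u\|.
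\end{aligned}
$$

All three functions are concave, the second being a partial maximum of a jointly concave function. Also $\psi\le\bar\psi$. Set

$$
h_t=\begin{cases}\frac12\min\{\varphi_t,\psi\},&r_t\ge3\theta\quad\text{(first phase)},\\[2pt]
\frac12\min\{\varphi_t,\bar\psi\},&r_t<3\theta\quad\text{(second phase)}.\end{cases}
$$

The set $\{\psi\ge0\}$ is a ball with a hidden spike. It screens the walls of $\varphi_t$ while they approach, and is removed just before they would be seen.

*Admissibility.* Let $\mathcal E$ be the event that $\|v\|^2$ and all $\|A_i\|^2$ lie in $[0.95,1.05]$, and that $|\langle A_i,v-\theta A_i\rangle|\le\theta/10$ for all $i$. Since $v-\theta A_i$ is independent of $A_i$, Gaussian tail bounds give $\Pr(\mathcal E^c)\le CK\exp(-cm/K)$.

On $\mathcal E$, each $h_t$ is 1-Lipschitz and $W(e)\ge3\theta/4$. The point $z=12e/\theta$ then has $\varphi_t(z)\ge2$ and $\psi(z)\ge2$, so $h_t(z)\ge1$. Every feasible point has norm at most $15/\theta$, and thus lies within $27/\theta\le\chi$ of $z$. Finally, $h_0(0)=1$ and $h_{t+1}\ge h_t-\Delta$. All assumptions hold.

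*The first phase reveals nothing.* Fix the Planner's random seed. Consider a modified run in which each first-phase query $u$ is accepted exactly when $\|u\|\le3$, and later queries are answered truthfully. Its first-phase queries form a fixed list of at most $m^3$ points, independent of the $A_i$.

Except with probability $Cm^3K\exp(-cm/K)$, every point on this list satisfies

$$
W(u)\ge-\theta\|u\|/2\qquad\text{and}\qquad\langle e,u\rangle\le\theta\|u\|/12.
$$

The second inequality gives $\|u-\lambda e\|\ge\|u\|-\theta\lambda/12$, so $\psi(u)=3-\|u\|$. The first gives $\varphi_t(u)\ge0$ whenever $\|u\|\le3$ and $r_t\ge3\theta$. The modified run therefore coincides with the true run.

*The second phase is too short.* At $t^*=\lfloor1/\Delta\rfloor+1<T$ we have $r_{t^*}<0$. A safe action $u$ at that step satisfies $W(u)>\theta\|u\|/2$. Hence $u\ne0$ and $\langle v,u/\|u\|\rangle>1/2$.

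There are $N\le1+3\theta/(2\Delta)$ second-phase queries before $t^*$. Since $\bar\psi$ is known, each is answered by one threshold query to $W$. By Lemma 4 and Markov's inequality, the modified run is safe at $t^*$ with probability at most

$$
\frac4m+\frac{8N\ln(K+1)}{Km}\le\frac{12}m+\frac{12\,\theta^3\ln(K+1)}{m\Delta}\le\frac{12}m+\frac C{C_\star}.
$$

Choose $C_\star$ large and $c_\star$ small, which also forces $m$ to be large. Then the true run is safe at $t^*$ with probability at most $1/20$, and $\Pr(\mathcal E)\ge1/2$. Averaging over the seed and conditioning on $\mathcal E$ produces the required fixed instance. ∎

**Corollary 1 (Speed Limit).** Under (2) and for $\delta\le1/2$, the bounds (1) hold.

*Proof.* Under (2), $n\le2m$ and $\tau/(m\chi^2L^2)\ge a/(m\chi^3)$. Theorem 2 gives the left inequality. Since $L\ge\ln m$, and concave margins satisfy Assumption 1 for every $\tau$, Theorem 4 gives the right inequality. ∎

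**Remark 2 (Two-sided drift).** The construction removes one constraint abruptly, as Assumption 3 permits. Using $\bar\psi$ throughout gives instances with $|h_{t+1}-h_t|\le\Delta$. The same proof, now with $N\le1+1/\Delta$, defeats every Planner once $\Delta\ge Ca\ln\chi/(m\chi^2)$. So the linear dependence on $m$ is also sharp under two-sided drift.

### C. Randomization Is Necessary

**Proposition 2 (Deterministic Planners).** Let $m$ be sufficiently large, $\chi\ge8$, $\tau\ge32\chi^2a$ and $T\ge m^2+2$. If

$$
\Delta\ge C\min\Big\{\frac{a\sqrt{\ln m}}{m^{3/2}},\ \frac{\tau\ln m}{m^2}\Big\},
$$

then every deterministic Planner is unsafe in some environment obeying Assumptions 1–3.

*Proof.* We may take $\Delta$ equal to the stated bound, so that $m^{-2}\le\Delta\le1$. Run the Planner from $u_{\rm init}=0$ on the constant margin $5-\|u\|$. Let $w_t$ be its queries and $u^*$ its action at $t^*=m^2+1$. We may assume $\|u^*\|\le5$, since otherwise it is already unsafe.

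Choose a unit vector $\nu$ orthogonal to $u^*$ and to the last $\lfloor m/2\rfloor$ queries before $t^*$, such that
$$|\langle\nu,w_t-u^*\rangle|\le\gamma\|w_t-u^*\|\quad\text{for all }t<t^*,\qquad\gamma=O\big(\sqrt{\ln m/m}\big).$$
A uniformly random unit vector in that orthogonal complement works with positive probability.

Let $\rho(r)=(r^2-(r-10)_+^2)/(2\tau)$, and define $h_t(u)=\min\{5-\|u\|,\,o_t(u)\}$, where

$$
o_t(u)=\tfrac12\langle\nu,u\rangle+\rho(\|u-u^*\|)+\Delta\big((t^*-t)_+-\tfrac12\big).
$$

Assumptions 1 and 3 hold. Assumption 2 holds with $z=3\nu$, and $h_0(0)\ge1$.

Each of the last $\lfloor m/2\rfloor$ queries has $o_t(w_t)>0$. For an earlier query with $\|w_t\|\le5$, put $r=\|w_t-u^*\|\le10$. Then

$$
o_t(w_t)\ge\frac{m\Delta}2-\frac{\gamma r}2+\frac{r^2}{2\tau}\ge\frac{m\Delta}2-\min\Big\{5\gamma,\frac{\gamma^2\tau}8\Big\}\ge0.
$$

No answer changes, so the Planner again applies $u^*$. But $h_{t^*}(u^*)\le-\Delta/2$. ∎

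## VI. Conclusion

Staying inside a moving feasible set takes far fewer queries than estimating its density. Under Assumptions 1–3 and in the range (2), margins that fall at speed $V$ require about $m\chi^3V/a$ simulator calls per unit time. One adaptive Gaussian proposal attains this rate, and no Planner improves on it by more than a factor $O(\ln\chi)$.

Several questions remain open. We do not know whether the factor $\ln\chi$ is necessary, or what the limit is once $\chi$ exceeds $\sqrt m$. Under two-sided drift, our results place the exponent of $\chi$ only between 2 and 3. Finally, the oracle is taken to be exact, and Assumption 2 presupposes that safe actions continue to exist along the closed loop. Handling a biased world model and enforcing recursive feasibility require further ideas.
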